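# Bregman Inversion of Perceptrons is Optimal among Polynomial-Time Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the input of a perceptron can be recovered in polynomial time when its output is known up to a Euclidean error $\delta$. If the perceptron has condition number $\kappa$, nonlinear least squares attains the error $2\kappa\delta$, whereas the convex Bregman formulation of Wang and Benning attains $\kappa^2\delta$. We prove that this squaring is unavoidable. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method for ReLU perceptrons with polyhedral input constraints attains $(1-\varepsilon)\kappa^2\delta$ once $\kappa$ is large, so the Bregman formulation is optimal including its constant. Up to logarithmic factors, the barrier persists for unconstrained, bias-free layers that are bi-Lipschitz on the whole space. We also determine the best polynomial-time convergence rate under Hölder stability, and extend the lower bound to activation functions such as the sigmoid.

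**Keywords:** Inverse problems, regularisation theory, Bregman distance, perceptron, conditional stability, hardness of approximation

## 1 Introduction

Recovering the input of a neural network from its output is a way to interpret learned representations (Mahendran and Vedaldi, 2015) and a basic step in the use of generative models (Lei et al., 2019). For a single ReLU layer the problem appears to be well understood. Injective layers have been characterised (Puthawala et al., 2022), their lower Lipschitz constants are known up to a factor of two (Freeman and Haider, 2025), and exact outputs can be inverted by linear programming (Lei et al., 2019).

For noisy outputs, Wang and Benning (2023) replace the non-convex least-squares term with a convex Bregman loss and derive error estimates (see also Wang et al., 2025). These estimates measure the noise in the Bregman loss itself. If the noise is instead bounded by $\delta$ in the Euclidean norm, and the perceptron has condition number $\kappa$, their method has error at most $\kappa^2\delta$. This bound is attained, although the data determine the input up to $2\kappa\delta$. Is the square a defect of the Bregman loss, or must every efficient inversion method pay it?

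The upper bound rests on a monotonicity argument that is familiar from the literature on matching losses and variational inequalities (Auer et al., 1995; Kakade et al., 2011; Juditsky and Nemirovski, 2019). Gollakota et al. (2023) prove related bounds for the prediction error. In the other direction, least-squares fitting of a ReLU is NP-hard (Dey et al., 2020), even approximately (Goel et al., 2021). These hardness results concern the residual and do not control the stability of the layer, so they leave open whether a stable layer can be inverted stably. Closest in spirit is the work of Zhang et al. (2014), who show that polynomial-time methods for sparse linear regression lose a restricted eigenvalue in the prediction error. For perceptrons, we know of no earlier lower bound that grows faster than $\kappa\delta$.

In this work we show that the square is the price of polynomial time. Assuming $\mathrm{NP}\neq\mathrm{RP}$, we make three contributions. 1) For ReLU perceptrons with inputs in a polytope, the bound $\kappa^2\delta$ cannot be improved by any fixed factor (Theorem 2). 2) Under Hölder stability with exponent $\theta$, the best polynomial-time rate is $\delta^{\theta/(2-\theta)}$ rather than $\delta^\theta$. The order $\kappa^2\delta$ is also optimal for a large class of other activation functions (Corollaries 1 and 2). 3) The error $\kappa^2\delta/(\ln\kappa)^7$ is out of reach even for layers $x\mapsto\max(0,Wx)$ that are bi-Lipschitz on all of $\mathbb R^n$ and have a well-conditioned matrix $W$ (Theorem 3).

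The main difficulty is that a hard instance must be stable at every scale, including changes to very few of its coordinates. We achieve this by applying the PCP theorem recursively to statements about its own proofs.

Section 2 introduces the model and proves the upper bound. Section 3 develops the recursive construction and derives the optimal constant and its consequences. Section 4 treats globally stable layers, and Section 5 discusses limitations and open problems.

## 2 Model-based inversion of stable perceptrons

Let $\Psi:\mathbb R^m\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semi-continuous, with proximal map $\sigma$. We consider the perceptron
$$F(x)=\sigma(Wx+b),\qquad W\in\mathbb R^{m\times n},\quad \|W\|\le 1,$$
where the bound on the operator norm merely fixes the unit of length. The unknown $x^\dagger$ lies in a closed convex set $K\subseteq\mathbb R^n$, and the data $y^\delta\in\operatorname{dom}(\Psi)$ satisfy
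$$\|y^\delta-F(x^\dagger)\|\le\delta. \tag{1}$$
The Bregman loss is
$$B_\Psi(y,z)=\tfrac12\|y\|^2+\Psi(y)+\big(\tfrac12\|\cdot\|^2+\Psi\big)^*(z)-\langle y,z\rangle .$$
It is convex in $z$, with gradient $\sigma(z)-y$. With the characteristic function of $K$ as regulariser, the method of Wang and Benning (2023) reads
$$x^\delta\in\operatorname*{arg\,min}_{x\in K}\,B_\Psi(y^\delta,Wx+b). \tag{2}$$

**Definition 1 (Stability).** For $\kappa>0$ and $\theta\in(0,1]$, we call $F$ *$(\kappa,\theta)$-stable at $x^\dagger$* if
$$\|x-x^\dagger\|\le\kappa\,\|F(x)-F(x^\dagger)\|^\theta\qquad\text{for all }x\in K.$$
For $\theta=1$ we say *$\kappa$-stable*. Since $\|W\|\le1$, the constant $\kappa$ is then a condition number.

Any $x\in K$ with $\|F(x)-y^\delta\|\le\delta$, such as a global least-squares solution, has error at most $\kappa(2\delta)^\theta$. The corresponding estimate for (2) is as follows.

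**Theorem 1.** *Suppose (1) holds and $F$ is $(\kappa,\theta)$-stable at $x^\dagger$. Then (2) has a solution, and every solution satisfies*
$$\|x^\delta-x^\dagger\|\le(\kappa^2\delta^\theta)^{1/(2-\theta)} .$$
*For $\theta=1$ the bound is $\kappa^2\delta$.*

*Proof.* Let $f$ be the objective in (2), let $x\in K$ and put $r=\|x-x^\dagger\|$. Proximal maps are firmly non-expansive, so
$$\langle\nabla f(x),x-x^\dagger\rangle=\langle F(x)-y^\delta,W(x-x^\dagger)\rangle\ge\|F(x)-F(x^\dagger)\|^2-\delta r\ge(r/\kappa)^{2/\theta}-\delta r .$$
This is positive when $r$ exceeds the claimed bound. Outside the closed ball of that radius, $f$ therefore decreases strictly along the segment towards $x^\dagger$. Hence $f$ attains its minimum over $K$, and does so only within the ball. ∎

**Example 1 (ReLU perceptron).** Let $\sigma(z)=z_+:=\max(0,z)$, $K=[-1,1]$, $W=(\sqrt{1-\kappa^{-2}},\kappa^{-1})^\top$ and $b=(-1,1)^\top$. Then $F(x)=(0,1+x/\kappa)^\top$ is $\kappa$-stable. For $x^\dagger=0$, $\delta\le\kappa^{-2}$ and $y^\delta=F(0)+\delta W$, we have $f'(x)=x/\kappa^2-\delta$. The error of (2) is thus exactly $\kappa^2\delta$.

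In this example one recovers the error $\kappa\delta$ by ignoring the inactive neuron. Our lower bounds show that there is no efficient repair in general.

**Remark 1.** For ReLU and $y^\delta\ge0$ we have $B_\Psi(y^\delta,z)=\frac12\|y^\delta-z_+\|^2+\langle y^\delta,(-z)_+\rangle$. The assumption $B_\Psi(y^\delta,Wx^\dagger+b)\le\delta^2$ of Wang and Benning therefore restricts the noise on inactive neurons more strongly than (1). Under their assumption both $F(x^\dagger)$ and $F(x^\delta)$ lie within $\sqrt2\delta$ of $y^\delta$, and the error of (2) is at most $2\sqrt2\kappa\delta$.

**Definition 2 (Efficient method).** An *instance* consists of rational $W,b,y^\delta,\delta$ and a polyhedron $K$ given by rational inequalities. Fix an integer $\kappa$. An *efficient method with amplification $A$* is a possibly randomised algorithm whose running time is polynomial in the bit length of the instance, and which has the following property. Whenever $x^\dagger\in K$ satisfies (1) and $F$ is $\kappa$-stable at $x^\dagger$, it returns $\hat x$ with $\|\hat x-x^\dagger\|\le A\delta$ with probability at least $2/3$. The algorithm and the polynomial may depend on $\kappa$.

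For ReLU, (2) is the convex quadratic program
$$\min\big\{\tfrac12\|z\|^2-\langle y^\delta,Wx+b\rangle \;:\; z\ge Wx+b,\ x\in K\big\},$$
which can be solved in polynomial time (Kozlov et al., 1980). So (2) is an efficient method with amplification $\kappa^2$. In the next section we show that this is the best possible.

## 3 Complexity analysis and lower error bounds

Unless stated otherwise, $\sigma$ is now the ReLU. We use two results from complexity theory.

**PCP theorem** (Arora and Safra, 1998; Arora et al., 1998; see Goldreich, 2008, Section 9.3, for the constructive form). There are a constant $\gamma\in(0,\frac12)$ and a polynomial-time algorithm that maps a Boolean circuit $\varphi$ to a 3-CNF formula $\psi$, with three distinct variables per clause, and a circuit $\pi$, with the following properties. If $\varphi(w)=1$, then $\pi(w)$ is a satisfying assignment of $\psi$. If $\varphi$ is unsatisfiable, then every assignment violates at least a fraction $2\gamma$ of the clauses of $\psi$.

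**Valiant–Vazirani theorem** (Valiant and Vazirani, 1986). Suppose a randomised polynomial-time algorithm rejects every unsatisfiable circuit, and accepts every circuit with exactly one satisfying assignment with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.

### 3.1 A tree of proofs

Fix a depth $k$. Given a circuit $\varphi$, we build a tree in which every node $u$ carries a circuit $\varphi_u$ on the inputs of $\varphi$. The root $o$ carries $\varphi$.

For a node $u$ of depth $t<k$, let $\psi_u$ and $\pi_u$ be obtained from $\varphi_u$ by the PCP theorem. By repeating clauses cyclically, we arrange that all formulas at depth $t$ have the same number $M_t$ of clauses. The guaranteed fraction of violated clauses is then still at least $\gamma$. For each $i\le M_t$ and each of the seven assignments $\xi$ that satisfy clause $i$, the node $u$ has a child $(u,i,\xi)$ with the circuit
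$$w\mapsto\varphi_u(w)\wedge\big[\pi_u(w)\text{ equals }\xi\text{ on the variables of clause }i\big].$$
The seven children with the same $i$ form a *family*. For fixed $k$, the tree is built in polynomial time.

A node is *true* if its circuit is satisfiable, and *false* otherwise. Children of false nodes are false.

**Definition 3 (Flow).** A *flow* is a real vector $c$, indexed by the nodes, such that for every non-leaf $u$:

1. the entries of every family of $u$ sum to $c_u$;
2. for every variable $j$ of $\psi_u$, the sum $c_{u,j}:=\sum_{\xi:\,\xi_j=1}c_{(u,i,\xi)}$ is the same for all clauses $i$ that contain $j$.

The flows form a linear space $V$.

These are local consistency equations of the type used by Sherali and Adams (1990). Imposing the consistency of a PCP through a subspace is an idea we take from Guruswami et al. (2016) and Briët et al. (2017).

If $\varphi$ has exactly one satisfying assignment $w^\dagger$, then $c^\dagger_u:=\varphi_u(w^\dagger)$ is a flow. It equals $1$ on true nodes and $0$ on false nodes, and each family of a true node contains exactly one true node. In contrast, mass that sits on a false node has to disperse.

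**Lemma 1.** *Let $c$ be a flow, $u$ a false non-leaf with $c_u\ge0$, and $\beta\ge0$. Call a family of $u$ regular if $c_v\ge-\beta c_u$ for all its members $v$. Then every regular family satisfies $\sum_v(c_v)_+\le(1+6\beta)c_u$. For a uniformly random family,*
$$\mathbb E\Big[\mathbf 1_{\mathrm{regular}}\sum_v(c_v)_+^2\Big]\le\Big(1-\frac\gamma2\Big)(1+6\beta)^2c_u^2 .$$

*Proof.* A family sums to $c_u\ge0$, so at most six of its entries are negative. This gives the first claim, and with it $\sum_v(c_v)_+^2\le(1+6\beta)^2c_u^2$ for every regular family.

Assign the value $1$ to variable $j$ if $c_{u,j}>c_u/2$, and $0$ otherwise. At least a fraction $\gamma$ of the clauses is violated. Consider a violated clause with a regular family, and a member $v=(u,i,\xi)$. Then $\xi$ differs from our assignment in some variable $j$. At most four members agree with $\xi$ in this variable, and their entries sum to at most $c_u/2$. Hence $c_v\le c_u/2+3\beta c_u$. For such a family we obtain $\sum_v(c_v)_+^2\le\frac12(1+6\beta)^2c_u^2$, and averaging proves the second claim. ∎

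Choose indices $i_t\in\{1,\dots,M_t\}$, $0\le t<k$, independently and uniformly. They define a random subtree $T$ with levels $T_0=\{o\}$ and $T_{t+1}=\{(u,i_t,\xi):u\in T_t\}$. Thus $|T_t|=7^t$, and $T$ has polynomially many outcomes. For a rational $q\in(0,1)$ we equip $V$ with the norm
$$\|c\|_q^2=\sum_{t=1}^kq^t\,\mathbb E\sum_{v\in T_t}c_v^2 .$$

It is convenient to define perceptrons directly on $V$. A *weighted perceptron* is a finite list of neurons, each with an affine pre-activation $r_j:V\to\mathbb R$, a weight $\omega_j>0$ and a datum $y_j\ge0$, all rational. Its output $\mathcal F(c)=(r_j(c)_+)_j$ is measured in the norm $|z|^2=\sum_j\omega_jz_j^2$.

**Lemma 2.** *Let $\|\cdot\|_V^2$ be a rational positive definite quadratic form on $V$, and let $\Lambda,\eta>0$ be rational. Suppose the linear part of $(r_j)_j$ has operator norm at most $\Lambda$, and let $N$ be a common denominator of the weights. In time polynomial in the description length, $N$ and $\sum_j\omega_j$, one can compute a linear bijection $\iota:V\to\mathbb R^n$ and rational $W,b,y^\delta$ such that $\|W\|\le1$ and*
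$$N\Lambda\|c\|_V\le\|\iota c\|\le(1+\eta)N\Lambda\|c\|_V,$$
$$\|F(\iota c)-F(\iota c')\|=N|\mathcal F(c)-\mathcal F(c')|,\qquad\|F(\iota c)-y^\delta\|=N|\mathcal F(c)-y| .$$

*Proof.* Gaussian elimination and Gram–Schmidt orthogonalisation yield a rational orthogonal basis of $V$. Scale its vectors by rational factors so that their norms lie between $1/((1+\eta)N\Lambda)$ and $1/(N\Lambda)$, and let $\iota$ be the coordinate map. Express the neurons in these coordinates and list neuron $j$ exactly $N^2\omega_j$ times. ∎

In both of our applications, $\sum_j\omega_j$ is a constant and $N$ is a constant multiple of $M_0\cdots M_{k-1}$. The conversion therefore takes polynomial time.

### 3.2 The optimal constant

We now attach neurons to the tree. Concentrated mass switches off only a few of them, while dispersed mass affects almost all of them.

**Lemma 3.** *Let $\varepsilon\in(0,\frac13)$ and let $\kappa$ be a sufficiently large integer. From a circuit $\varphi$ one can compute in polynomial time an instance, with $K$ a polytope, that has the following properties.*

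1. *If $\varphi$ is unsatisfiable, then $\|x\|\le\varepsilon\kappa^2\delta$ for all $x\in K$.*
2. *If $\varphi$ has exactly one satisfying assignment, then some $x^\dagger\in K$ satisfies (1), $F$ is $\kappa$-stable at $x^\dagger$, and*
$$\|x^\dagger\|\ge(1-\varepsilon)\kappa^2\delta,\qquad\|x-x^\dagger\|\le2\kappa^2\delta\quad\text{for all }x\in K .$$
3. *All entries of $y^\delta$ equal $1$, all entries of $Wx+b$ are at most $1$ on $K$, and $m/\delta^2$ is bounded in terms of $\kappa$. In case 2, every entry of $F(x^\dagger)$ is $0$ or $1$.*

*Proof.* **Construction.** Put $p=1/(\kappa^2-11)$. Choose an integer $D\ge2$ with $(1-\gamma/2)^D\le p^3$, and put $q=1-p/D$, so that $q^D\ge1-p$. Since $\sum_{t\ge1}q^t=D/p-1>1/p$, we can choose $k>D$ such that
$$\Omega:=\sum_{t=1}^kq^t\ge\frac1p,\qquad\sum_{t=k-D+1}^kq^t\le p^2 .$$
All these parameters depend only on $\kappa$. Let $\mathcal K=\{c\in V:c\ge0,\ c_o=1\}$. We use two types of neurons, all with datum $1$.

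* *Type I.* For $1\le t\le k$, let $J\subseteq T_t$ contain each node independently with probability $p$. For each $t$ and each outcome $(T,J)$ there is a neuron $c_o-p^{-1}\sum_{v\in J}c_v$ of weight $p\,q^t\,\mathbb P(T,J)$.
* *Type II.* For each $t>k-D$, each outcome $T$ and each $v\in T_t$ there is a neuron $1-c_v$ of weight $2p\,q^t\,\mathbb P(T)$.

Since $c_o=\sum_{v\in T_t}c_v$, a type I pre-activation equals $\sum_{v\in T_t}(1-p^{-1}\mathbf 1_{v\in J})c_v$. Given $T$, the coefficients are independent, with mean zero and variance $(1-p)/p$. So type I contributes $(1-p)\|c\|_q^2$ to the squared norm of the linear part, and type II contributes at most $2p\|c\|_q^2$. We may take $\Lambda=1+p$.

**The unsatisfiable case.** All nodes are false. For $c\in\mathcal K$, Lemma 1 with $\beta=0$ gives $\mathbb E\sum_{v\in T_t}c_v^2\le(1-\gamma/2)^t$. Hence
$$\|c\|_q^2\le2/\gamma\le2p\,\Omega/\gamma. \tag{3}$$

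**Noise level.** From now on $\varphi$ has exactly one satisfying assignment. Each $T_t$ contains exactly one true node, so $\|c^\dagger\|_q^2=\Omega$. At $c^\dagger$, a neuron has output $0$ if it is of type I and $J$ contains the true node, or if it is of type II and $v$ is the true node. All other outputs are $1$. Therefore
$$|\mathcal F(c^\dagger)-y|^2\le p^2\Omega+2p^3\le p^2(1+p)^2\Omega. \tag{4}$$

**Stability.** Fix $c\in\mathcal K$. Let $\mu_t$ be the sum of $c_v$ over the false nodes of $T_t$, with $\mu_t=0$ for $t\le0$. Then $0\le\mu_{t-1}\le\mu_t\le1$, and the true node of $T_t$ has the entry $1-\mu_t$. Put
$$a_t=\mathbb E\,\mu_t^2,\qquad s_t=\mathbb E\sum_{v\in T_t\text{ false}}c_v^2\le a_t,\qquad\Sigma_1=\sum_{t=1}^{k-D}q^ta_t,\qquad\Sigma_2=\sum_{t=k-D+1}^kq^ta_t .$$
With this notation,
$$\|c-c^\dagger\|_q^2=\sum_{t=1}^kq^t(a_t+s_t)\le2\Omega. \tag{5}$$

Call a node of $T_t$ *old* if $t>D$ and its ancestor in $T_{t-D}$ is false. The old nodes have total mass $\mu_{t-D}$, and $D$ applications of Lemma 1 give
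$$\mathbb E\sum_{v\in T_t\text{ old}}c_v^2\le p^3a_{t-D}. \tag{6}$$
The remaining false nodes have total mass $\mu_t-\mu_{t-D}$, and $(\mu_t-\mu_{t-D})^2\le\mu_t^2-\mu_{t-D}^2$. Thus $s_t\le a_t-(1-p^3)a_{t-D}$. Since $\sum_{t=1}^kq^ta_{t-D}=q^D\Sigma_1\ge(1-p)\Sigma_1$, we obtain
$$\|c-c^\dagger\|_q^2\le(1+2p)\Sigma_1+2\Sigma_2. \tag{7}$$

Next we bound the change in the output from below. Fix $t$ and put $X=p^{-1}\sum_{v\in J\text{ old}}c_v$. Given $T$, this variable has mean $\mu_{t-D}$ and variance at most $p^{-1}\sum_{v\text{ old}}c_v^2$. By (6), $\mathbb E(X-\mu_{t-D})^2\le p^2a_{t-D}$. Truncating $X$ at $1$ does not increase its distance from $\mu_{t-D}\le1$, so the triangle inequality in $L^2$ gives
$$\mathbb E\min(1,X)^2\ge(1-p)^2a_{t-D}.$$
With probability $1-p$, independently of $X$, the true node is not in $J$. In that event the type I outputs at $c$ and $c^\dagger$ differ by at least $\min(1,X)$. For the type II neuron of the true node of $T_t$, they differ by $\mu_t$. Consequently,
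$$|\mathcal F(c)-\mathcal F(c^\dagger)|^2\ge p(1-p)^4\Sigma_1+2p\Sigma_2\ge\frac{p(1-p)^4}{1+2p}\,\|c-c^\dagger\|_q^2, \tag{8}$$
where the last step uses (7).

**Conversion.** Apply Lemma 2 with $\eta=p$, and put $K=\iota\mathcal K$ and $x^\dagger=\iota c^\dagger$. Choose a rational $\delta$ between $Np(1+p)\sqrt\Omega$ and $Np(1+2p)\sqrt\Omega$. Then (4) gives (1). By (8), the squared stability constant is at most
$$\frac{(1+p)^4(1+2p)}{p(1-p)^4}=\frac1p+10+O(p)\le\kappa^2$$
for large $\kappa$. Both $\kappa^2\delta$ and $\|x^\dagger\|$ equal $(1+O(p))N\sqrt\Omega$. Together with (3) and (5), this proves statements 1 and 2. Statement 3 follows from the construction, because $m=N^2\sum_j\omega_j$. ∎

With Lemma 3 in hand, we can prove our main result.

**Theorem 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and let $\varepsilon\in(0,1)$. For every sufficiently large integer $\kappa$, there is no efficient method with amplification $(1-\varepsilon)\kappa^2$ for ReLU perceptrons with inputs in a polytope.*

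*Proof.* Suppose there is one. Given $\varphi$, build the instance of Lemma 3 with $\varepsilon/3$ in place of $\varepsilon$, and run the method within its time bound. Reject if it returns no vector or if $K$ is empty. Otherwise project its output onto $K$, which is a convex quadratic program. Accept if the projection has norm greater than $\frac\varepsilon3\kappa^2\delta$.

Unsatisfiable circuits are always rejected. Suppose $\varphi$ has exactly one satisfying assignment. Projection onto $K$ does not increase the distance to $x^\dagger$. With probability at least $2/3$, the norm of the projection is therefore at least
$$\Big(1-\frac\varepsilon3\Big)\kappa^2\delta-(1-\varepsilon)\kappa^2\delta=\frac{2\varepsilon}3\kappa^2\delta .$$
The Valiant–Vazirani theorem now yields $\mathrm{NP}=\mathrm{RP}$. ∎

### 3.3 Convergence rates and other activation functions

The last proof shows that the error $\frac23\kappa^2\delta$ is already out of reach on the instances of Lemma 3 with $\varepsilon=\frac19$. Both corollaries below start from these instances.

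**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and let $\theta\in(0,1)$. Consider ReLU instances that are $(1,\theta)$-stable at $x^\dagger$. Method (2) has error at most $\delta^{\theta/(2-\theta)}$. No randomised polynomial-time algorithm has error at most $\frac13\delta^{\theta/(2-\theta)}$, with probability $2/3$, on all such instances with sufficiently small $\delta$.*

*Proof.* The first claim is Theorem 1. Since the ReLU is positively homogeneous, we may multiply $b,y^\delta,\delta,K$ and $x^\dagger$ in Lemma 3 by a common factor and give $\delta$ any positive rational value.

Put $\varrho=\kappa^{-\theta/(1-\theta)}$ and $\delta_0=\varrho/(2\kappa^2)=\frac12\varrho^{(2-\theta)/\theta}$. Then $\delta_0^{\theta/(2-\theta)}<2\kappa^2\delta_0$. Choose a rational $\delta\le\delta_0$ for which this inequality persists. On $K$ we have $\|x-x^\dagger\|\le2\kappa^2\delta\le\varrho$, and hence
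$$\|x-x^\dagger\|\le\varrho^{1-\theta}\big(\kappa\|F(x)-F(x^\dagger)\|\big)^\theta=\|F(x)-F(x^\dagger)\|^\theta .$$
The instance is thus $(1,\theta)$-stable, and $\delta\to0$ as $\kappa\to\infty$. The supposed algorithm would have error at most $\frac23\kappa^2\delta$. ∎

For $\theta=\frac12$, the data determine the input up to $O(\delta^{1/2})$, but the best polynomial-time rate is $\delta^{1/3}$.

**Corollary 2.** *Let $\sigma$ act componentwise through a non-decreasing, 1-Lipschitz function that is bounded from below and whose slope is bounded away from zero on some interval. Assume $\mathrm{NP}\ne\mathrm{RP}$. Then there is $C_\sigma>0$ such that, for every sufficiently large integer $\kappa'$, no efficient method for $\kappa'$-stable instances has amplification $C_\sigma\kappa'^2$.*

*Proof.* Choose a rational interval $[z,z+\ell]$ and positive integers $L,M$ such that the slope on the interval is at least $1/L$ and $\sigma(z+\ell)-\inf\sigma\le M$. Take the instance of Lemma 3 with $\kappa=\lfloor\kappa'/L\rfloor$, and consider $\tilde F(x)=\sigma(Wx+\ell b+z\mathbf 1)$ on $\ell K$. For real $r,r'\le1$,
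$$|\sigma(z+\ell r)-\sigma(z+\ell r')|\ge\frac\ell L\,|r_+-r'_+| .$$
Hence $\tilde F$ is $\kappa'$-stable at $\ell x^\dagger$.

By statement 3 of Lemma 3, $\tilde F(\ell x^\dagger)$ differs from $\sigma(z+\ell)\mathbf 1$ in at most $\delta^2$ entries, each by at most $M$. Replace $\sigma(z+\ell)$ with a nearby rational number in the range of $\sigma$. Since $m/\delta^2$ is bounded, a number that depends only on $\kappa$ and $\sigma$ yields data with noise level $2M\delta$. For $C_\sigma=\ell/(8ML^2)$ and large $\kappa'$, the supposed method would recover $x^\dagger$ up to $2MC_\sigma\kappa'^2\delta/\ell\le\frac12\kappa^2\delta$. ∎

**Remark 2.** Corollary 2 covers the sigmoid, the hyperbolic tangent, softplus, ELU and clipping. All of them are proximal maps, so Theorem 1 gives the matching bound $\kappa'^2\delta$ for (2).

## 4 Globally stable perceptrons

Theorem 2 uses a constraint set, and stability only at the solution. We now remove both features, at the cost of logarithmic factors. Flows may then be negative, and the neurons have to detect this.

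### 4.1 Construction

Let $P\ge2$ be an integer, and put
$$\tau=\frac1P,\qquad D=\Big\lceil\frac2\gamma\ln(16P^2)\Big\rceil,\qquad\beta=\frac1{6D},\qquad q=1-\frac1{2D}.$$
Then $q^D\ge\frac12$ and $\sum_{t\ge1}q^t\le2D$. Choose $k>D$ with $\sum_{t=k-D+1}^kq^t\le\tau^2$, and define
$$G=\sum_{t=1}^k(7q)^t,\qquad\|c\|_*^2=Gc_o^2+\|c\|_q^2 .$$

The weighted perceptron has two root neurons $c_o$ and $-c_o$ of weight $G$, with data $1$ and $0$. For each $1\le t\le k$, each outcome $T$ and each $v\in T_t$ with parent $u$, it has three neurons of weight $q^t\,\mathbb P(T)$:
$$r^1_v(c)=\tau c_o-c_v,\qquad r^2_v(c)=c_v-\vartheta_tc_o,\qquad r^3_v(c)=-c_v-\beta c_u .$$
Their data are $\tau$, $0$ and $0$. Here $\vartheta_t=1$ for $t\le k-D$, and $\vartheta_t=\tau$ otherwise. Neurons like $r^1_v$, which charge a fixed amount for a large entry, also appear in Goel et al. (2021).

All pre-activations are linear. By $(a+a')^2\le2a^2+2a'^2$, the root neurons and the three other kinds contribute at most $2$, $2$, $2$ and $2+14\beta^2\le3$ times $\|c\|_*^2$ to $\sum_j\omega_jr_j(c)^2$. Conversely, $c_v^2\le2r^1_v(c)^2+2c_o^2$. Together these give
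$$\tfrac12\|c\|_*^2\le\sum_j\omega_jr_j(c)^2\le9\|c\|_*^2. \tag{9}$$

Suppose $\varphi$ has exactly one satisfying assignment. At $c^\dagger$, the only outputs that differ from their data belong to true nodes $v$. They are $r^1_v$, with error $\tau$, and $r^2_v$ at depths $t>k-D$, with error at most $1$. Hence
$$|\mathcal F(c^\dagger)-y|^2\le2D\tau^2+\tau^2\le3D\tau^2. \tag{10}$$

### 4.2 Stability and lower error bound

We write $\lesssim$ for inequalities up to a constant that depends only on $\gamma$.

**Lemma 4.** *If $\varphi$ has exactly one satisfying assignment, then for all $c',c''\in V$,*
$$\|c'-c''\|_*^2\lesssim D^6P\,|\mathcal F(c')-\mathcal F(c'')|^2 .$$

*Proof.* Put $h=c'-c''$ and $c=(c'+c'')/2$. Call a neuron *active* if $r_j(c)\ge0$. For real numbers with $z+z'\ge0$ we have $|z_+-z'_+|\ge|z-z'|/2$, which is the midpoint argument of Freeman and Haider (2025). Thus
$$S:=\sum_{j\text{ active}}\omega_jr_j(h)^2\le4\,|\mathcal F(c')-\mathcal F(c'')|^2,$$
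and it suffices to prove $\|h\|_*^2\lesssim D^6PS$.

**Step 1: entries controlled by active neurons.** One root neuron is active, so $Gh_o^2\le S$. Call a node $v\ne o$ *visible* if $r^1_v$ or $r^2_v$ is active, and *hidden* otherwise. A hidden node of depth $t$ satisfies $\tau c_o<c_v<\vartheta_tc_o$, which forces
$$0<\tau c_o<c_v<c_o,\qquad t\le k-D. \tag{11}$$
For a visible node with active neuron $r\in\{r^1_v,r^2_v\}$ we have $h_v^2\le2r(h)^2+2h_o^2$. Therefore
$$\sum_{t=1}^kq^t\,\mathbb E\sum_{v\in T_t\text{ visible}}h_v^2\le2S+2Gh_o^2\le4S .$$

Call a hidden node $u\in T$ *exposed* if one of its children $v\in T$ has $c_v<-\beta c_u$. Then $r^3_v$ is active, $v$ is visible, and
$$h_u^2=\beta^{-2}\big(r^3_v(h)+h_v\big)^2\le2\beta^{-2}\big(r^3_v(h)^2+h_v^2\big).$$
Let $Z_t$ be the sum of $h_v^2$ over the visible and exposed nodes of $T_t$, with $Z_t=0$ for $t>k$. Different nodes have different children and $q^t\le2q^{t+1}$, so
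$$\sum_{t\ge1}q^t\,\mathbb EZ_t\le4S+20\beta^{-2}S\lesssim D^2S. \tag{12}$$

**Step 2: false nodes.** Fix a hidden false node $u$ of depth $t$ and condition on $u\in T$. The indices $i_t,i_{t+1},\dots$ remain independent and uniform. Put $H_0=\{u\}$, and let $H_{l+1}$ consist of the hidden children in $T$ of the non-exposed nodes of $H_l$. The set $H_l$ consists of false nodes and depends only on $i_t,\dots,i_{t+l-1}$.

A hidden node is non-exposed exactly when its family in $T$ is regular. Since $1+6\beta=1+1/D$, Lemma 1 and (11) give
$$\sum_{v\in H_l}c_v\le\mathrm e\,c_o\quad(l\le D),\qquad\mathbb E\sum_{v\in H_D}c_v^2\le\mathrm e^{2-\gamma D/2}c_o^2\le\tfrac12\tau^2c_o^2 .$$
Every hidden entry exceeds $\tau c_o$. Hence $|H_l|\le3P$ for $l\le D$, and $H_D$ is empty with probability at least $1/2$.

When $H_D$ is empty, we expand $h_u$ by replacing each non-exposed node of $H_0,\dots,H_{D-1}$ in turn with its seven children. This writes $h_u$ as a sum of at most $21DP$ entries $h_v$. Each such $v$ is visible or exposed, equals $u$ or descends from it, and has depth at most $t+D$. Let $Z(u)$ be the sum of $h_v^2$ over all nodes of $T$ with these properties. The Cauchy–Schwarz inequality gives $h_u^2\le21DP\,Z(u)$ with probability at least $1/2$, and so
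$$h_u^2\le42DP\;\mathbb E[Z(u)\mid u\in T].$$
For a visible false node $u$, this inequality is trivial.

Let $U_t$ be the sum of $h_u^2$ over the false nodes of $T_t$. Multiplying by $\mathbb P(u\in T)$ and summing over $u$ gives $\mathbb EU_t\le42DP\sum_{l=0}^D\mathbb EZ_{t+l}$. Since $q^t\le2q^{t+l}$ for $l\le D$, estimate (12) yields
$$\sum_{t=1}^kq^t\,\mathbb EU_t\lesssim D^4PS. \tag{13}$$

**Step 3: true nodes.** Let $g_t$ be the true node of $T_t$. It is a child of $g_{t-1}$ and has six false siblings in $T$, so
$$|h_{g_t}|\le|h_o|+\sum_{l=1}^t\sqrt{6U_l}.$$
We have $\sum_{l\ge0}q^{l/2}\le4D$. Young's convolution inequality therefore gives
$$\sum_{t=1}^kq^th_{g_t}^2\le2Gh_o^2+12\sum_{t=1}^k\Big(\sum_{l=1}^tq^{(t-l)/2}\sqrt{q^lU_l}\Big)^2\le2S+192D^2\sum_{l=1}^kq^lU_l .$$
Taking expectations, using (13) and adding the root and the false nodes, we obtain $\|h\|_*^2\lesssim D^6PS$. ∎

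**Theorem 3.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every sufficiently large integer $\kappa$, there is no efficient method with amplification $\kappa^2/(\ln\kappa)^7$. This holds even for instances in which $K=\mathbb R^n$, $F(x)=\max(0,Wx)$, the singular values of $W$ lie in $[\frac19,1]$, and*
$$\kappa^{-1}\|x-x'\|\le\|F(x)-F(x')\|\le\|x-x'\|\qquad\text{for all }x,x'\in\mathbb R^n .$$

*Proof.* Put $P=\lfloor\kappa^2/(C(\ln\kappa)^6)\rfloor$ for a constant $C\ge1$, so that $D\lesssim\ln\kappa$. Given $\varphi$, apply Lemma 2 to the weighted perceptron of Section 4.1, with the norm $\|\cdot\|_*$, $\Lambda=3$ and $\eta=1$. The bias is zero. By (9), the singular values of $W$ lie between $1/(6\sqrt2)$ and $1$. Choose a rational $\delta$ between $N\sqrt{3D}/P$ and $2N\sqrt D/P$.

Suppose $\varphi$ has exactly one satisfying assignment. By (10), $x^\dagger=\iota c^\dagger$ satisfies (1). By Lemma 4, $F$ is stable at every point with squared constant $\lesssim D^6P$. This is at most $\kappa^2$ once we fix $C$ large enough. With probability at least $2/3$, the supposed method then returns $\hat x$ such that $\hat c=\iota^{-1}\hat x$ satisfies
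$$\|\hat c-c^\dagger\|_*\le\frac{\kappa^2\delta}{3N(\ln\kappa)^7}\lesssim\frac1{\sqrt{\ln\kappa}} .$$

Assign the value $1$ to variable $j$ of $\psi_o$ if $\hat c_{o,j}>\frac12$, and $0$ otherwise. A violated clause contains a variable $j$ on which this assignment differs from $\pi_o(w^\dagger)$, so $|\hat c_{o,j}-c^\dagger_{o,j}|\ge\frac12$. This difference is a sum of at most four entries of $\hat c-c^\dagger$ in the family of the clause. The squares of these entries thus sum to at least $\frac1{16}$. The fraction of violated clauses is therefore at most $16q^{-1}\|\hat c-c^\dagger\|_*^2$, which is less than $\gamma$ for large $\kappa$.

We accept $\varphi$ exactly when the method returns a vector within its time bound and the resulting assignment violates less than a fraction $\gamma$ of the clauses. An unsatisfiable circuit is never accepted. The Valiant–Vazirani theorem gives $\mathrm{NP}=\mathrm{RP}$. ∎

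## 5 Conclusions & Outlook

We have shown that Bregman inversion squares the condition number of a ReLU perceptron and that, unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time method does so in the worst case. With polyhedral constraints, the Bregman formulation is optimal up to a factor $1+o(1)$ as $\kappa\to\infty$. In particular, no other efficiently solvable data term can restore the accuracy of least squares. Some additional assumption, such as the noise model of Wang and Benning in Remark 1, is necessary.

Our results have limitations. They concern adversarial noise and specially constructed weights, and the degree of the polynomial in the reductions grows rapidly with $\kappa$. They say nothing about random or trained layers. For unconstrained, globally bi-Lipschitz layers we have determined the exponent of $\kappa$, but a factor $(\ln\kappa)^7$ separates Theorems 1 and 3.

It remains open whether this factor can be removed. It would also be interesting to find the optimal constants for the activation functions of Corollary 2, and to learn whether the barrier persists for convolutional layers.
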